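# On the Worst-Case Speed of a Class of Nonlinear Approximation Methods

Claude

*Autonomous unpublished manuscript*

Reemtsen proved convergence to stationary points for a class of linearization methods with exact line search, for every norm and a wide choice of step bounds. We show that their speed depends on both. Consider discrete $\ell_q$ approximation with $p\ge4$ parameters, at least $9p+6$ points, and a Lipschitz Jacobian of uniformly full rank. In the worst case, the Osborne–Watson algorithm and its variants with a fixed step bound need of order $\varepsilon^{-4}$ steps to reach an $\varepsilon$-stationary point if $q=1$ or $q=\infty$, and of order $\varepsilon^{-(4-4/q)}$ steps if $2<q<\infty$. The lower bounds hold on open sets of starting points, with all iterates in the unit ball, and they are matched by upper bounds. The exact exponent is also found for step bounds that shrink like a power $\theta<1$ of the stationarity measure.

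## 1. Introduction

DEFINITION 1.1. Let $T$ be compact, let $\|\cdot\|$ be a norm on $C(T)$, and let $f\in C(T)$. Let $F:\mathbb R^p\to C(T)$ be continuously differentiable, and let $E\subseteq\mathbb R^p$ be nonempty, closed and convex. Put

$$z(a)=\|f-F(a)\|,\qquad m(a,d)=\|f-F(a)-F'(a)d\|.$$

With $|\cdot|$ the Euclidean norm, the *stationarity measure* $\rho(a)\ge0$ at $a\in E$ is given by

$$\rho(a)^2=\max\{z(a)-m(a,d)-|d|^2 \mid a+d\in E\}. \tag{1.1}$$

We call $a$ *$\varepsilon$-stationary* if $\rho(a)<\varepsilon$.

The function $\rho$ is continuous and vanishes exactly at the stationary points in the sense of Reemtsen [16]. If $z$ is differentiable at $a$, then $\rho(a)\le|\nabla z(a)|/2$, because $m(a,\cdot)$ is convex and has the gradient $\nabla z(a)$ at $0$.

The algorithms of [16] for minimizing $z$ on $E$ are specified by a norm $n$ on $\mathbb R^p$ and by step bounds $\mu_k\in(0,\infty]$. As long as $a_k$ is not stationary, they choose

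$$d_k\in\operatorname{argmin}\{m(a_k,d)\mid a_k+d\in E,\ n(d)\le\mu_k\}, \tag{1.2}$$

$$a_{k+1}\in\operatorname{argmin}\{z(b)\mid b=a_k+\lambda d_k,\ 0\le\lambda\le1\}. \tag{1.3}$$

The choice $\mu_k=\infty$ gives the algorithm of Osborne and Watson [13–15], and a constant bound gives that of Schaback [19]. Theorem 3.1 of [16] treats $\mu_k=l(a_k)$, where $l\ge0$ is continuous and positive at nonstationary points. Corollary 3.2 there treats $\mu_k=\infty$ for discrete problems of full rank. In both cases a bounded sequence of iterates has only stationary accumulation points, whatever the norm.

We ask how far this conclusion can be sharpened to a rate. Suppose that $F'$ is Lipschitz and uniformly injective, and that $\mu_k$ is of the order $\rho(a_k)^\theta$ with $0\le\theta\le1$. Then $\sum\rho(a_k)^\kappa<\infty$ for the following exponents.

| Norm | $\theta=0$, including $\mu_k=\infty$ | $0<\theta\le1$ |
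|---|---|---|
| $\ell_1$, $\ell_\infty$ | $4$ | $4-2\theta$ |
| $\ell_q$, $2<q<\infty$ | $4-4/q$ | $4-2\max\{\theta,2/q\}$ |
| $\ell_q$, $1<q\le2$ | $2$ | $2$ |

Our main result is that every entry greater than $2$ is best possible for $p\ge4$ and sufficiently many points, even when the iterates stay in the unit ball.

Section 2 contains the upper bound. Section 3 states the lower bound and describes the examples. Earlier work is discussed in Section 4. The results quoted from the literature are stated in Appendix 1, and the proofs are collected in Appendix 2.

## 2. A General Estimate

We require the following, with constants $L,\ell>0$.

ASSUMPTION B.1. $\|F(a+d)-F(a)-F'(a)d\|\le L|d|^2$ *whenever* $a,a+d\in E$.

ASSUMPTION B.2. $\|F'(a)d\|\ge\ell|d|$ *for all* $a\in E$ *and* $d\in\mathbb R^p$.

DEFINITION 2.1. A norm has the *convexity exponent* $\bar q\in[2,\infty)$ if, for some $c>0$,

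$$\|(v+v')/2\|\le1-c\|v-v'\|^{\bar q}\qquad\text{whenever }\|v\|,\|v'\|\le1.$$

Every norm is also said to have the exponent $\bar q=\infty$. For the $\ell_q$ norm we take $\bar q=\max\{q,2\}$ if $1<q<\infty$ (Theorem 5.2), and $\bar q=\infty$ if $q=1$ or $q=\infty$.

DEFINITION 2.2. The step bounds are *of order* $\theta\in[0,1]$ if, for some $\underline\mu>0$,

$$\mu_k\ge\underline\mu\,\rho(a_k)^\theta\qquad\text{for all }k, \tag{2.1}$$

and if in the case $\theta>0$ also $\mu_k\le\bar\mu\,\rho(a_k)^\theta$ for some $\bar\mu$.

Throughout we write

$$\alpha=\max\{\theta,\,2/\bar q\},\qquad\kappa=4-2\alpha. \tag{2.2}$$

THEOREM 2.1. *Let B.1 and B.2 hold, let the norm have the convexity exponent $\bar q$, and let the step bounds be of order $\theta$. Then*

$$\sum_k\rho(a_k)^\kappa\le C,$$

*where $C$ depends only on $n$, on an upper bound for $z(a_0)$, and on the constants in the hypotheses. In particular, at most $C\varepsilon^{-\kappa}$ iterates fail to be $\varepsilon$-stationary.*

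## 3. A Class of Slow Examples

THEOREM 3.1. *Let $p\ge4$, $N\ge9p+6$, $q\in\{1\}\cup(2,\infty]$, $0\le\theta<1$, $\underline\mu>0$, and a norm $n$ be given. There are positive constants $L,\ell,z_0,c,\varepsilon_0$ with the following property. Call a problem admissible if it is an unconstrained $\ell_q$ problem on $N$ points and satisfies B.1 and B.2 with these $L$ and $\ell$.*

(a) *For each $0<\varepsilon\le\varepsilon_0$ there are an admissible problem and a nonempty open set of starting points, with $z(a_0)\le z_0$, such that every sequence generated by* (1.2), (1.3) *under* (2.1) *stays in the unit ball and satisfies*

$$\rho(a_k)\ge\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-\kappa}.$$

(b) *Let $\psi:(0,\infty)\to[1,\infty)$ satisfy $\psi(t)\to\infty$ as $t\to0$. There are one admissible problem and a nonempty open set of starting points such that every sequence generated by* (1.2), (1.3) *under* (2.1) *is infinite, stays in the unit ball, and satisfies*

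$$\sum_k\psi(\rho(a_k))\,\rho(a_k)^\kappa=\infty.$$

The theorem holds for every choice of minimizers in (1.2), and the step bounds need not be given by any rule.

COROLLARY 3.1. *For the problems of Theorem 3.1, the worst-case number of steps of the Osborne–Watson algorithm, and of Schaback's algorithm, is of exact order $\varepsilon^{-4}$ if $q\in\{1,\infty\}$, and of exact order $\varepsilon^{-(4-4/q)}$ if $2<q<\infty$.*

We now describe the examples. Write $a=(x,\xi)\in\mathbb R^{p-1}\times\mathbb R$. Near the iterates, the error will be an increasing function of

$$Z(a)=u(x)+\xi^2,$$

where the graph of $u$ has a long, folded valley. The linearized problem is curved in $x$ and nearly flat in $\xi$. Its solution therefore points far in the $\xi$ direction, and the line search cuts the whole step short. The variable $\xi$ changes sign at every step, while $x$ advances very slowly along the valley.

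The valley follows a Hilbert curve with gaps. In Lemmas 3.1–3.3, the positive constants $c,C,c_0,c_1,C_1$ depend at most on $p$ and $q$. We write $A\asymp B$ for $cB\le A\le CB$.

LEMMA 3.1. *For each $j\ge0$ there is a lattice path $v_0,\dots,v_{S_j}$ in $\mathbb Z^3\cap[0,D_j]^3$ from $0$ to $(D_j,0,0)$ such that $D_j\asymp8^{j/2}$, $S_j\asymp8^j$, and*

$$|v_i-v_k|^2\ge c\,|i-k|\qquad\text{for all }i,k. \tag{3.1}$$

Choose integers $j_1\le j_2\le\cdots$ and a number $0<\delta\le1$, and put

$$\Delta_i=2^{-i-3},\qquad\eta_i=\Delta_i/D_{j_i}.$$

LEMMA 3.2. *Let $j_1$ be sufficiently large. There are a smooth curve $\gamma:(-\infty,S)\to\mathbb R^{p-1}$, a smooth nonincreasing function $w>0$ on $(-\infty,S)$ with $|w'|\le1$, and functions $u,b_1,\dots,b_{2p+2}$ on $\mathbb R^{p-1}$ whose gradients have Lipschitz constant $C$, such that the following holds.*

(i) *$|\gamma(s)|\le1/3$ for $s\ge0$. There are disjoint intervals $I_1,I_2,\dots$, in increasing order, with $I_1$ beginning at $0$, such that $I_i$ has length $\eta_iS_{j_i}$ and $w=\eta_i$ on $I_i$.*

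(ii) *The tube*

$$U=\{\gamma(s)+y\mid y\perp\gamma'(s),\ |y|<c_0w(s)\}$$

*is open, and $s$ and $y$ are smooth functions of $x\in U$. The gradient $\nabla s$ is parallel to $\gamma'$, and $\frac12\le|\nabla s|\le2$. The function $|y|^2$ has gradient $2y$ and Hessian bounded by $C$. If $|y|\le c_0w/2$ at $x$, then $U$ contains the ball of radius $c_0w/8$ about $x$.*

(iii) *On $U$ we have $u=|y|^2-\delta\int_0^sw$.*

(iv) *On $U$ we have $-2w^2\le b_j\le-w^2/2$, $|\nabla b_j|\le Cw$, and $\max_j\langle\nabla b_j,h\rangle\ge cw|h|$ for all $h$.*

Here and below, $w$ stands for $w(s(x))$. Let $\mathcal B$ consist of the functions $b_j(x)$ and $x_i-2$; it has $3p+1$ members. Let $M$ be a large constant. We take $f=0$ and $F=-r$, where $r$ has the following components, padded with zeros.

- For $q=\infty$: all the functions $M+Z+b+\beta$ with $b\in\mathcal B\cup\{0\}$ and $\beta\in\{0,\ \xi-1,\ -\xi-1\}$.
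- For $q=1$: the functions $-b$ with $b\in\mathcal B$, together with $1-\xi$, $1+\xi$, and $M-2+Z+\sum_{b\in\mathcal B}b$.
- For $2<q<\infty$: the functions $2+x_i$ and $\xi$, together with

$$r_0=\Big[\tfrac M2+\phi(|x|^2)\Big(u-\sum_i|2+x_i|^q\Big)\Big]^{1/q},\qquad r_1=\Big[\tfrac M2+\phi(\xi^2)\big(\xi^2-|\xi|^q\big)\Big]^{1/q}.$$

The cutoff $\phi$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

Put $t=q$ if $2<q<\infty$, and $t=1$ otherwise. Put $\nu=1/(\bar q-1)$, so that $0\le\nu<1$.

LEMMA 3.3. *For a suitable $M=M(p,q)$, Assumptions B.1 and B.2 hold with constants depending only on $p$ and $q$. If $t=1$, then $z\ge M+Z$ everywhere. If $t=q>2$, then $z^t=M+Z$ for $|x|,|\xi|\le1$.*

*Further, there are constants $c_1\le1\le C_1$ with the following property. Let $x\in U$ with $s\ge0$, put $g=\nabla u(x)$, and suppose that $0<|g|\le c_1w$ and $0<|\xi|\le c_1$. Then $z^t=M+Z$ near $a=(x,\xi)$. For $|h|\le1$ and $|\zeta|\le2C_1$,*

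$$m(a,(h,\zeta))^t-z(a)^t=\Phi(h,\zeta):=\langle g,h\rangle+P(h)+2\xi\zeta+Q(\zeta). \tag{3.2}$$

*The functions $P,Q\ge0$ are convex, are defined on the whole space, and satisfy*

$$P(h)\le\tfrac12|g||h|\ \text{ if }|h|\le c_1R,\qquad P(h)\ge2|g||h|\ \text{ if }|h|\ge C_1R, \tag{3.3}$$

$$Q(\zeta)\le|\xi\zeta|\ \text{ if }|\zeta|\le c_1|\xi|^\nu,\qquad Q(\zeta)\ge4|\xi\zeta|\ \text{ if }|\zeta|\ge C_1|\xi|^\nu. \tag{3.4}$$

*Here $R=|g|$ if $2<q<\infty$, and $R=w$ otherwise.*

Now put $\sigma=c_1/(4C_1)$ and $K=8/\sigma$, and fix $\delta$ so small that

$$K\delta\le\min\{\sigma/4,\ c_0/2\},\qquad2(K+1)\delta\le c_1. \tag{3.5}$$

For $H>1$, let $X$ be the set of all $(x,\xi)$ with $x\in U$ and

$$|y|\le K\delta w,\qquad Z\le0,\qquad0<|\xi|\le Hw^{2-\alpha},\qquad(H|\xi|)^\nu\ge w^\alpha. \tag{3.6}$$

From here on, constants may also depend on $n,\theta,\underline\mu$, but never on the $j_i$.

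LEMMA 3.4. *If first $H$ and then $j_1$ are chosen sufficiently large, then $X$ lies in the unit ball, and $\rho\asymp|\nabla z|\asymp w$ on $X$. Every step* (1.2), (1.3) *from $a\in X$ with a bound $\mu\ge\underline\mu\rho(a)^\theta$ leads to a point $a^+\in X$, and*

$$|s^+-s|\le Cw^{3-2\alpha}.$$

*Remark 3.1.* The exponents do not depend on the particular measure (1.1). Let $d^*$ be the maximizer in (1.1), that is, the prox-linear step. We always have $|d^*|\le\rho$. On $X$ we also have $\rho^2\le|\nabla z||d^*|$, and hence $|d^*|\asymp|\nabla z|\asymp\rho$. So both theorems hold for $|d^*|$, and the lower bound holds for $|\nabla z|$ as well.

Next let $\chi_k=z(a_k)-m(a_k,d_k)$ be the predicted decrease. For $\theta=0$, the proof of Theorem 2.1 gives $\sum\chi_k^{\kappa/2}<\infty$ and $\chi_k\ge c\rho(a_k)^2$. By Theorem 3.1, the exponent $\kappa/2$ is sharp for $\chi_k$.

*Remark 3.2.* Continuous functions with disjoint supports embed $\ell_q^N$ isometrically in $C[0,1]$ with the $L_q$ norm. Thus Theorem 3.1 holds for approximation on an interval, too.

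## 4. General Discussion

The classical results on (1.2), (1.3) are either qualitative or local. Cromme [5] connects fast local convergence with strong uniqueness. Yuan [23] gives an example in which trust region methods for nonsmooth problems converge only linearly.

Global bounds of order $\varepsilon^{-2}$ are known for linearization methods with an adaptive trust region or a quadratic penalty; see Cartis, Gould and Toint [3] and Drusvyatskiy and Paquette [6]. The case $\theta=1$ of Theorem 2.1 is of this kind. Bounds of order about $k^{-1/2}$ for the predicted decrease are known for the Frank–Wolfe method (Lacoste-Julien [12]) and for its composite version (Vladarean et al. [20]). Uniform convexity was used to improve Frank–Wolfe rates by Kerdreux et al. [11]. Theorem 2.1 combines these familiar arguments. Our contribution is Theorem 3.1.

The closest lower bounds known to us have exponent at most $2$. Cartis, Gould and Toint [2] show that steepest descent and Newton's method can need almost $\varepsilon^{-2}$ steps. Gratton, Sim and Toint [8] discuss the difference between a fixed problem and a problem depending on $\varepsilon$, which is the difference between parts (b) and (a) of Theorem 3.1. The iterates in these examples are unbounded. The recent paper [25] shows that $\varepsilon^{-2}$ is optimal up to logarithms among first-order methods for smooth problems on the whole space, in each fixed dimension at least six.

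Theorem 3.1 exceeds the exponent $2$ because it concerns particular algorithms. On the same problems, step bounds of order $1$ need only $O(\varepsilon^{-2})$ steps. Thus a step bound that is too large can square the number of steps, although the subproblem and the line search are both solved exactly.

Two ideas in the construction come from earlier work. Slow progress through zigzagging is the mechanism of the Frank–Wolfe example of Canon and Cullum [1]. The folding of a long descent into a bounded set goes back to Whitney's function that is not constant on an arc of critical points [22]. Ríos-Zertuche [17] uses a fractal of this kind for the subgradient method, and Zuo [24] uses Whitney extension to build slow examples for gradient descent.

We do not determine the exact order for $p\le3$, and we claim no lower bound when $\kappa=2$. The functions $F$ in our examples are not analytic. Rules that adapt the step bound by a ratio test are covered only insofar as they satisfy (2.1).

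## Appendix 1

THEOREM 5.1 (Whitney and Glaeser; see [7, 21]). *Let $Y\subseteq\mathbb R^k$, $v:Y\to\mathbb R$ and $G:Y\to\mathbb R^k$. Suppose that for all $x,x'\in Y$,*

$$|v(x')-v(x)-\langle G(x),x'-x\rangle|\le A|x'-x|^2,\qquad|G(x')-G(x)|\le A|x'-x|.$$

*Then $v$ extends to a $C^1$ function on $\mathbb R^k$ whose gradient equals $G$ on $Y$ and has Lipschitz constant at most $C(k)A$.*

THEOREM 5.2 (Clarkson [4], Hanner [9]). *For $1<q<\infty$, the $\ell_q$ and $L_q$ norms have the convexity exponent $\max\{q,2\}$.*

THEOREM 5.3 ([18, Theorems 28.1 and 28.2]). *Let $d$ minimize a finite convex function $\Phi$ subject to $n(d)\le\mu$, where $\mu>0$. Then $d$ minimizes $\Phi+\pi n$ on the whole space for some $\pi\ge0$, and $\pi=0$ unless $n(d)=\mu$.*

## Appendix 2

*Proof of Theorem 2.1.* We omit the index $k$ and put $\chi=z(a)-m(a,d)$. Both $\chi$ and $\rho^2$ are at most $z(a)\le z(a_0)$.

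Let $d^*$ be the maximizer in (1.1). Strong concavity gives $|d^*|\le\rho$, and clearly $z(a)-m(a,d^*)\ge\rho^2$. We shrink $d^*$, if necessary, until it is feasible in (1.2). By convexity and (2.1),

$$\chi\ge\min\{1,\mu/n(d^*)\}\,\rho^2\ge c\rho^2.$$

We claim that $|d|\le C\chi^{1/\bar q}$. For $\bar q=\infty$, this follows from $\ell|d|\le\|F'(a)d\|\le2z(a)$. For $\bar q<\infty$, note that $d/2$ is feasible in (1.2). Apply Definition 2.1 to $f-F(a)$ and $f-F(a)-F'(a)d$, both divided by $z(a)$. This gives

$$m(a,d)\le m(a,d/2)\le z(a)-c\,z(a)^{1-\bar q}(\ell|d|)^{\bar q},$$

and the claim follows. If $\theta>0$, we also have $|d|\le C\rho^\theta$.

By B.1, $z(a+\lambda d)\le z(a)-\lambda\chi+L\lambda^2|d|^2$ for $0\le\lambda\le1$. Hence

$$z(a_k)-z(a_{k+1})\ge\tfrac12\min\Big\{\chi,\ \frac{\chi^2}{2L|d|^2}\Big\}\ge c\rho^\kappa.$$

Summation over $k$ completes the proof. ∎

*Proof of Lemma 3.1.* We adapt Hilbert's recursion [10]. Start with a single edge, so that $D_0=S_0=1$. Given the path of level $j$, put $D=D_j$ and $G=\lceil8^{j/2}\rceil$.

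Consider the eight cubes $(D+G)A+[0,D]^3$ with $A\in\{0,1\}^3$. Label the corner $(D+G)A+DB$ of such a cube by $B\in\{0,1\}^3$. We visit the cubes in the order below. In each we place an isometric copy of the path, with the indicated first and last corners.

| $A$ | 000 | 001 | 011 | 010 | 110 | 111 | 101 | 100 |
|---|---|---|---|---|---|---|---|---|
| first | 000 | 000 | 000 | 011 | 011 | 110 | 110 | 101 |
| last | 001 | 010 | 010 | 111 | 111 | 100 | 100 | 100 |

The end of each copy is joined to the beginning of the next by an axis-parallel segment of length $G$. Consecutive segments are perpendicular. The new path has

$$D_{j+1}=2D_j+G,\qquad S_{j+1}=8S_j+7G.$$

Since $2<\sqrt8$, the stated orders follow.

We prove (3.1) by induction, with a constant $c\le1$ such that $G^2\ge cS_{j+1}$ for all $j$. The inequality holds within each copy and within each segment.

Suppose that the two vertices lie in a copy and an adjoining segment, or in two consecutive segments. The segments are outward normals of the cube at its corners. So the squared distance is at least the sum of the squared distances between the ends of the two or three intervening pieces, and (3.1) follows by addition.

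In every other case the two vertices differ by at least $G$ in some coordinate. Then (3.1) follows from the choice of $c$. ∎

*Proof of Lemma 3.2.* (a) *The polygon.* We work in $\mathbb R^3\times\{0\}\subseteq\mathbb R^{p-1}$. Block $i$ is the path of level $j_i$, scaled by $\eta_i$; it lies in a cube of side $\Delta_i$. Translate the blocks along the first axis, with block 1 beginning at $0$, so that blocks $i$ and $i+1$ are joined by a segment of that axis of length $\Delta_i$. Add the negative half-axis as an initial segment.

Let $\Pi(s)$ be the resulting polygon, parametrized by arc length with $\Pi(0)=0$. Let $I_i$ be the parameter interval of block $i$.

Put $w=\eta_i$ on $I_i$, and $w=\eta_1$ for $s\le0$. On the segment after block $i$, let $w$ decrease from $\eta_i$ to $\eta_{i+1}$, be constant near both ends, and satisfy

$$|w'|\le2/D_{j_1},\qquad|w''|\le C/w.$$

Such a function is obtained from one that is linear on the middle half of the segment and constant elsewhere, by mollifying each of its two kinks at the scale of the local value of $w$.

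For $s<s'$ we claim

$$|\Pi(s')-\Pi(s)|\ge\tfrac12\min\{s'-s,\ w(s)\}, \tag{6.1}$$

$$\int_s^{s'}w\le C\big(|\Pi(s')-\Pi(s)|^2+w(s)^2\big). \tag{6.2}$$

Both inequalities are clear within one segment.

Let $s\in I_i$. Block $i$ and the following segment form a self-avoiding path on a lattice of mesh $\eta_i$. If $s'$ belongs to this path, (6.1) holds even with the factor $1/\sqrt2$. Inequality (6.2) then follows from (3.1) and from the fact that the segment is an outward normal of the cube. If $s'$ lies further on, the distance is at least $\Delta_i\ge\eta_i$, while

$$\int_s^Sw\le\sum_{k\ge i}\big(\eta_k^2S_{j_k}+\eta_k\Delta_k\big)\le C\Delta_i^2.$$

Finally, let $s$ lie on a segment ending at the parameter $e<s'$. Then

$$|\Pi(s')-\Pi(s)|^2\ge(e-s)^2+|\Pi(s')-\Pi(e)|^2,\qquad w(s)\le w(e)+(e-s).$$

Both claims now follow from the previous case.

(b) *The tube.* Round each corner of $\Pi$ by convolution with a fixed even smooth probability kernel, scaled to radius $w/200$. This gives a smooth curve $\gamma$ with

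$$|\gamma-\Pi|\le w/100,\quad2^{-1/2}\le|\gamma'|\le1,\quad|\gamma''|\le C/w,\quad|\gamma'''|\le C/w^2.$$

Statement (i) is immediate, and (6.2) carries over to $\gamma$. So does (6.1), with a smaller constant. Indeed, for $s'-s\le w(s)/4$ the derivative $\gamma'$ stays in the convex hull of two perpendicular unit vectors. For larger $s'-s$, the rounding error is less than half the right side of (6.1).

Let $\widetilde U$ be the tube of radius $2c_0w$, with $c_0\le1/4$ small. Suppose that a point $x$ has representations with parameters $s<s'$. By (6.1), $s'-s\le Cc_0w(s)$. On $[s,s']$ the function $|x-\gamma(\cdot)|^2$ is then strictly convex, so it cannot have two critical points. Thus the representation is unique.

The implicit function theorem shows that $\widetilde U$ is open and that

$$\nabla s=\frac{\gamma'}{|\gamma'|^2-\langle y,\gamma''\rangle},\qquad y=x-\gamma(s).$$

For small $c_0$, it follows that $\frac12\le|\nabla s|\le2$ and $\nabla|y|^2=2y$. The second derivatives of $s$ and $y$ are bounded by $C/w$, and those of $|y|^2$ by $C$.

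Along a segment in $\widetilde U$, the quantities $|y|$ and $w$ change by at most once and twice its length, respectively. By continuation, the ball of radius $c_0w/4$ about a point of $U$ lies in $\widetilde U$. The last assertion of (ii) follows in the same way.

(c) *The functions.* On $\widetilde U$, define $u$ by (iii). With $\tau=\int_0^s1/w$, let the $b_j$ be

$$-w^2\pm\tfrac12w^2\cos\tau,\qquad-w^2\pm\tfrac12w^2\sin\tau,\qquad-w^2\pm wy_i\quad(1\le i\le p-1).$$

All these functions have gradients bounded by $Cw$ and Hessians bounded by $C$. The bounds on the values in (iv) are clear.

Write $h_s=\langle\nabla s,h\rangle$ and $h_y=h-h_s\gamma'$. Up to errors of size $C|w'|\,w|h|$, the numbers $\langle\nabla b_j,h\rangle$ are

$$\mp\tfrac12wh_s\sin\tau,\qquad\pm\tfrac12wh_s\cos\tau,\qquad\pm w\,(h_y)_i.$$

Since $|h|\le|h_s|+|h_y|$, the last inequality of (iv) holds for large $j_1$.

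It remains to extend these functions from $U$ by Theorem 5.1. Take $x,x'\in U$ with parameters $s\le s'$, and put $w=w(s)$. If $|x-x'|<c_0w/4$, Taylor's formula in $\widetilde U$ gives the required inequalities. Otherwise $w\le C|x-x'|$. Then all gradients at $x$ and $x'$ are bounded by $C|x-x'|$. The differences of the values are bounded by $C|x-x'|^2$, where for $u$ we use (6.2). So the theorem applies with a constant $A$ depending only on $p$. ∎

*Proof of Lemma 3.3.* The values and gradients of $u$ and the $b_j$ at $\gamma(0)$ are bounded by $C$. Hence these functions and their gradients are uniformly bounded on bounded sets. For large $M$, therefore, $r'$ has a Lipschitz constant depending only on $p$ and $q$, which gives B.1.

Up to sign and an additive constant, each of $x_i$ and $\xi$ is a component of $r$ or a difference of two components. This gives B.2. The relations between $z$ and $M+Z$ follow from the definitions; for $t=1$ we use that all $b\in\mathcal B$ and $\pm\xi-1$ are negative near $a$.

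(a) Let $q=\infty$. For large $M$, all components of the linearized residual are positive in the stated box, apart from the padding. Thus (3.2) holds with

$$P(h)=\max_{b\in\mathcal B}\big(b+\langle\nabla b,h\rangle\big)_+,\qquad Q(\zeta)=(|\xi+\zeta|-1)_+.$$

For $q=1$, the last component stays positive in the box. Since $|v|=v+2(-v)_+$, we obtain (3.2) with

$$P(h)=2\sum_{b\in\mathcal B}\big(b+\langle\nabla b,h\rangle\big)_+,\qquad Q(\zeta)=2(|\xi+\zeta|-1)_+.$$

In both cases, Lemma 3.2(iv) shows that $P(h)=0$ for $|h|\le cw$, and that $P(h)\ge cw|h|-2w^2$ for all $h$. This gives (3.3). Since $\nu=0$, (3.4) is evident. The constants $c_1,C_1$ do not depend on $M$ here, so $M$ may be chosen after them.

(b) Let $2<q<\infty$. For real $v,v'$, Taylor's formula gives

$$B(v,v'):=|v+v'|^q-|v|^q-q|v|^{q-2}vv'\asymp v'^2(|v|+|v'|)^{q-2}.$$

Identity (3.2) holds for all $(h,\zeta)$, with

$$P(h)=\sum_iB(2+x_i,h_i)+B(r_0,r_0'h),\qquad Q(\zeta)=B(\xi,\zeta)+B(r_1,r_1'\zeta).$$

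We have $P(h)\ge c|h|^2$ for all $h$, and $P(h)\le C|h|^2$ for $|h|\le1$. This gives (3.3).

Likewise $Q(\zeta)\ge c|\zeta|^q$ for all $\zeta$. Since $|r_1'|\le C|\xi|$, we also have

$$Q(\zeta)\le C\big(|\zeta|^q+|\xi|^{q-2}\zeta^2+\xi^2\zeta^2\big)\qquad\text{for }|\zeta|\le1.$$

Now (3.4) follows from $\nu(q-1)=1$ and $q-2+\nu\ge1$. ∎

*Proof of Lemma 3.4.* The symbol $o(\cdot)$ refers to $j_1\to\infty$ with $H$ fixed, uniformly on $X$. Constants depending on $H$ are written $C_H$. Recall that $\theta\le\alpha<1$.

Let $a\in X$. The condition $Z\le0$ forces $s\ge0$. Hence $w\le\eta_1=o(1)$ and $|x|\le1/2$. Also $|\xi|=o(w)$, so $|a|\le1$.

The two terms of $g=2y-\delta w\nabla s$ are orthogonal. Therefore

$$\max\{2|y|,\ \delta w/2\}\le|g|\le2(K+1)\delta w\le c_1w. \tag{6.3}$$

So Lemma 3.3 applies, with $R\asymp|g|\asymp w$, and $2\rho\le|\nabla z|\le Cw$.

Take $d=(-\tau g/|g|,0)$ with $0<\tau\le c_1R$. By (3.2) and (3.3), $z(a)-m(a,d)\ge c\tau w$. Choosing $\tau$ to be a small multiple of $w$ gives $\rho\ge cw$. In particular, $\mu\ge cw^\theta$.

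(a) *The direction.* By (3.3) and (3.4), $\Phi$ is coercive. Let $d=(h,\zeta)$ minimize $\Phi$ subject to $n(d)\le\mu$, and let $\pi$ be the multiplier of Theorem 5.3; for $\mu=\infty$ take $\pi=0$. If $\pi>0$, then comparison with the origin gives

$$\pi\mu\le-\Phi(d)\le C_1R|g|+2|\xi\zeta|\le Cw^2+C|\xi|\mu.$$

Thus $\pi=o(w)$ in every case.

It follows that $h$ minimizes $\langle g,\cdot\rangle+P$ plus a function with Lipschitz constant $o(|g|)$. Compare $h$ first with $0$, and then with $-c_1Rg/|g|$. By (3.3),

$$|h|\le C_1R,\qquad\langle g,h\rangle\le-\tfrac14c_1R|g|.$$

Consequently,

$$|h|\le Cw,\qquad-\langle g,h\rangle\asymp w^2,\qquad\langle g,h\rangle\le-\sigma|g||h|. \tag{6.4}$$

Since $n(h,0)<\mu/2$, the point $(h,\zeta')$ is feasible for all small $\zeta'$. By (3.4), therefore, $2\xi\zeta+Q(\zeta)<0$. This implies $\xi\zeta<0$ and $|\zeta|\le C_1|\xi|^\nu$.

If $n(d)=\mu$, then $|\zeta|\ge c\mu$. Otherwise $\zeta$ is a local, hence global, minimizer of $2\xi\zeta+Q(\zeta)$. By (3.4) the minimum is at most $-c_1|\xi|^{1+\nu}$, so $|\zeta|\ge c_1|\xi|^\nu/2$. With (3.6) we obtain in both cases

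$$cH^{-\nu}w^\alpha\le|\zeta|\le C_1\big(Hw^{2-\alpha}\big)^\nu. \tag{6.5}$$

All constrained minimizers of $\Phi$ thus lie in the interior of the box in which (3.2) holds. Since $m(a,\cdot)^t$ is convex, they are exactly the solutions of (1.2).

(b) *The line search.* Put $\varphi(\lambda)=Z(a+\lambda d)$. By (6.4) and (6.5), $|h|=o(|\zeta|)$. Hence the difference quotients of $\varphi'$ are at least $2\zeta^2-C|h|^2\ge\zeta^2$. Moreover,

$$\varphi'(0)=\langle g,h\rangle+2\xi\zeta<0.$$

So $\varphi$ has a unique minimizer $\lambda$, and

$$0<\lambda\le\frac{Cw^2+2|\xi\zeta|}{\zeta^2}\le C_Hw^{2-2\alpha}<1.$$

Put $a^+=(x^+,\xi^+)=a+\lambda d$ and $v=x^+-x=\lambda h$. Then $|v|\le C_Hw^{3-2\alpha}=o(w)$. By Lemma 3.2(ii) and (3.5), the segment from $x$ to $x^+$ lies in $U$. Hence $|s^+-s|\le2|v|$ and $w^+=(1+o(1))w$. Also $Z(a^+)<Z(a)\le0$.

(c) *The point stays in the valley.* If $|y|<K\delta w/2$, then $|y^+|\le|y|+|v|\le K\delta w^+$.

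Otherwise $\delta w\le\sigma|y|/4$. By (6.3) and (6.4),

$$|y^+|^2-|y|^2\le\langle g,v\rangle+\delta w\langle\nabla s,v\rangle+C|v|^2\le\big(-2\sigma|y|+2\delta w+o(w)\big)|v|\le-\sigma|y||v|.$$

Thus $|y^+|\le|y|-\sigma|v|/2$. On the other hand, (3.5) gives

$$K\delta w^+\ge K\delta w-2K\delta|v|\ge K\delta w-\sigma|v|/2.$$

So again $|y^+|\le K\delta w^+$.

(d) *The zigzag persists.* The equation $\varphi'(\lambda)=0$ reads

$$2\zeta\xi^+=-\langle\nabla u(x^+),h\rangle=-\langle g,h\rangle+o(w^2).$$

Hence $|\xi^+|\asymp w^2/|\zeta|$, with constants independent of $H$. By (6.5),

$$cH^{-\nu}w^{2-\nu(2-\alpha)}\le|\xi^+|\le CH^\nu w^{2-\alpha}.$$

Since $\nu<1$, a sufficiently large $H$ gives

$$|\xi^+|\le H(w^+)^{2-\alpha},\qquad H|\xi^+|\ge(w^+)^{2-\nu(2-\alpha)}.$$

The inequality $\nu\big(2-\nu(2-\alpha)\big)\le\alpha$ is equivalent to $\alpha\ge2\nu/(1+\nu)=2/\bar q$, which holds by (2.2). Therefore $(H|\xi^+|)^\nu\ge(w^+)^\alpha$, and $a^+\in X$.

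Finally, $z^t\ge M+Z$ on the whole segment from $a$ to $a+d$. For $2<q<\infty$, this uses the fact that $|d|=o(1)$. Equality holds at $a^+\in X$. So $a^+$ is the unique point given by (1.3). ∎

*Proof of Theorem 3.1.* Fix $H$, and take $j_1$ large. The point $(\gamma(\eta_1),\eta_1^{2-\alpha})$ lies in the interior of $X$. Indeed, there we have $y=0$ and

$$Z=-\delta\eta_1^2+\eta_1^{4-2\alpha}<0,$$

and the conditions on $\xi$ hold nearby because $H>1$ and $\nu(2-\alpha)\le\alpha$.

Take as starting points a small neighborhood of this point, so that $s_0\le2\eta_1$. Then $z(a_0)^t\le M$. By Lemma 3.4, all iterates lie in $X$, none is stationary, and

$$\rho(a_k)\asymp w(s_k),\qquad|s_{k+1}-s_k|\le Cw(s_k)^{3-2\alpha}\le w(s_k)/2.$$

The interval $I_i$ has length $\eta_iS_{j_i}\asymp\Delta_i^2/\eta_i$. Since $|w'|\le1$, a step that begins before $I_i$ advances at most $\eta_i/2$ into it. Hence, before the sequence $(s_k)$ can pass beyond $I_i$, at least

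$$c\,\frac{\Delta_i^2/\eta_i}{\eta_i^{3-2\alpha}}=c\,\Delta_i^2\eta_i^{-\kappa} \tag{6.6}$$

of its terms lie in $I_i$.

(a) All $s_k$ are nonnegative. By (6.6), we therefore have $\rho(a_k)\ge c'\eta_1$ for all $k\le c\eta_1^{-\kappa}$, with a constant $c'>0$. Choose $j_1$ as large as possible subject to $c'\eta_1\ge\varepsilon$. Since $D_j\asymp8^{j/2}$, this gives $\eta_1\asymp\varepsilon$, and $j_1$ is as large as required if $\varepsilon_0$ is small.

(b) Choose the $j_i$ so large that $\psi\ge\Delta_i^{-2}$ on $(0,\sqrt{\eta_i}\,]$, and that $\rho\le\sqrt w$ on $X$. If the sequence never passes some $I_i$, then $\rho(a_k)$ is bounded away from zero and the series diverges. Otherwise, by (6.6), each of the infinitely many intervals $I_i$ contributes at least a fixed positive amount to the series. ∎

Corollary 3.1 is the case $\theta=0$ of Theorems 2.1 and 3.1.
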